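# A Square-Root Law for the Gaussian Multiple Access Channel with Private States and Nearly Noiseless Cribbing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user Gaussian multiple-access channel with three independent additive Gaussian states. One state is known non-causally at both encoders, each of the others is known non-causally at one encoder, and the receiver knows none. Each encoder strictly causally overhears the input of the other. For noiseless overhearing, the capacity region is shown to equal that of the state-free channel with full cooperation. We then add Gaussian noise of variance $\sigma^2$ to both overheard signals and let $\sigma\to0$ with the other parameters fixed. If any private state is present, the sum capacity drops by $\Theta(\sigma)$, whereas a common state alone costs $O(\sigma^2)$. With one private state we determine the coefficient of $\sigma$ exactly. It grows as the square root of the state power up to a finite threshold and is constant beyond it. With two private states we give explicit upper and lower bounds on the coefficient, which do not coincide.

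## I. Introduction

Gel'fand and Pinsker [2] found the capacity of a channel whose state is known in advance to the transmitter. Costa [3] showed that an additive Gaussian state known in this way costs nothing, and lattice codes attain the same rate [4]. In a multiple-access channel (MAC), a state known to only one encoder can cause a loss. This loss has been studied through lattice strategies [5], with a shared message [6], and through transportation inequalities [7].

Willems and van der Meulen [8] introduced cooperation by cribbing, in which an encoder observes the past inputs of the other. Bross and Lapidoth [9] added a state known to the cribbing encoder, and Gattegno et al. [12] treated one-sided cribbing with an informed receiver. Zamanighomi, Emadi, Shirani Chaharsooghi and Aref [1] considered two cribbing encoders with common and private states and an uninformed receiver. Their Gaussian region is optimal without private states, but it shrinks to zero as the private states grow. Emadi et al. [10] extended the scheme to noisy generalized feedback and showed that a common state does not reduce its rates. For dedicated conferencing links, Wang [11] found the capacity region with two private states to within 3 and 1.5 bits for the two users. A constant-gap result cannot, however, describe a loss that tends to zero.

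In this paper, we ask how far the Gaussian rates of [1] can be improved. With noiseless cribbing they can be raised to the state-free cooperative capacity. The reason is that an exactly observed real number carries unlimited information, as is well known for channels without states (see [13]). The substantial question is how much of this improvement survives a small cribbing noise. Our main result is a lower bound on the resulting loss, valid for all codes, together with a scheme whose loss has the same order. With one private state the two coefficients agree. To our knowledge, neither the order nor the coefficient was known.

The scheme uses modulo-lattice precoding [4], [5], forwards a compressed precoded signal as in [11], and describes a future block through a bin index as in [12], [14], [15]. In the converse, the conditional independence of the encoders is used as in dependence-balance bounds [16], [17]. Combining Talagrand's inequality [18] with continuity of entropy is an idea of Polyanskiy and Wu [19], which was applied to the dirty MAC in [7]. The auxiliary output in Lemma 3 was suggested by Brownian-motion proofs of entropy inequalities [20].

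Section II gives the model. Section III states and proves the two bounds. Section IV derives the capacity results and compares them with [1], and Section V concludes.

## II. Channel Model

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. At each time, the receiver output and the overheard signals are

$$Y=X_1+X_2+S_0+S_1+S_2+Z,\qquad T_i=X_i+\sigma_iZ_i,\quad i=1,2.$$

Here $S_l\sim\mathcal N(0,Q_l)$ with $Q_l\ge0$, $Z\sim\mathcal N(0,N)$ with $N>0$, and $Z_i\sim\mathcal N(0,1)$. These variables are mutually independent and i.i.d. in time. The Gaussian model of [1] is the case $\sigma_1=\sigma_2=0$.

**Encoding and decoding:** The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. At time $j$, encoder $i$ sends

$$X_{i,j}=f_{i,j}(W_i,S_0^n,S_i^n,T_{3-i}^{j-1}),$$

subject to $\sum_jEX_{i,j}^2\le nP_i$, where $P_i>0$. The decoder sees only $Y^n$. Achievability means vanishing average error probability, and $C_{\rm sum}$ denotes the sum capacity. Define

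$$P=(\sqrt{P_1}+\sqrt{P_2})^2,\qquad C_0=\tfrac12\ln\Big(1+\frac PN\Big),\qquad \alpha=\frac P{P+N},$$

$$Q^*=\frac P{\alpha^2}=\frac{(P+N)^2}{P},\qquad g_i=\sqrt{\frac{P_{3-i}}{P_i}}.$$

The average power of $X_1+X_2$ is at most $P$, so revealing the states to the receiver gives $C_{\rm sum}\le C_0$. We study the **loss** $L=C_0-C_{\rm sum}$. Put $\sigma=\max\{\sigma_1,\sigma_2\}$. In every limit $\sigma\to0$, the parameters $P_i,Q_l,N$ are fixed.

## III. Main Results

The first theorem gives achievable rates. In it, $\epsilon_i$ is the power that encoder $i$ uses to signal to the other encoder, and $e_i$ is the error left by its description.

**Theorem 1.** *Let $\sigma_i>0$, $0<\epsilon_i<P_i$ and $e_i>0$. Put*

$$P_c=(\sqrt{P_1-\epsilon_1}+\sqrt{P_2-\epsilon_2})^2,\qquad P_\Lambda=P_c+\epsilon_1+e_1,$$

$$N_e=(1-\alpha)^2(P_c+\epsilon_1)+\alpha^2N+e_1+e_2,$$

*and assume $\alpha^2\epsilon_2+e_2<P_\Lambda$. A pair with $R_1+R_2<\frac12\ln(P_\Lambda/N_e)$ is achievable if one of (A1), (B1) holds and one of (A2), (B2) holds:*

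- *(A1) $e_1(1+\epsilon_1/\sigma_1^2)>P_\Lambda$.*
- *(B1) $R_1=0$, $e_1(1+\epsilon_1/\sigma_1^2)>q$ and $\epsilon_1+e_1<P_\Lambda q/(P_\Lambda+q)$, where $q=\alpha^2Q_1$.*
- *(A2) $e_2(1+\epsilon_2/\sigma_2^2)>P_\Lambda$.*
- *(B2) $Q_2=0$, $e_2=\alpha^2\epsilon_2$ and $R_2<\frac12\ln(1+\epsilon_2/\sigma_2^2)$.*

**Theorem 2.** *As $\sigma\to0$ with $\sigma_1,\sigma_2>0$,*

$$L\ge c_1\sigma_1+c_2\sigma_2-o(\sigma),\qquad c_i=\sqrt{\frac{\alpha g_i}{N}\min\Big\{1,\frac{Q_i}{Q^*}\Big\}}.\tag{1}$$

**Remark 1.** Both proofs express the same trade-off. Signalling with power $\epsilon$ costs an amount of order $\epsilon$ in beamforming gain. It also leaves the other encoder with a mean square uncertainty of order $\sigma^2/\epsilon$ about what must be cancelled. The two costs balance when $\epsilon$ is of order $\sigma$.

### Proof of Theorem 1

We say that a random vector $\mathbf x\in\mathbb R^n$ has *power* $a$ if $|\mathbf x|^2/n\to a$ in probability. Two vectors are *orthogonal* if their inner product divided by $n$ tends to zero in probability. We use the following rejection-sampling form of the covering lemma.

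**Lemma 1.** *Let $\mathbf x$ have power $a$, let $0<d<a$, and let $r>\frac12\ln(a/d)$. Draw $e^{nr}$ words from $\mathcal N(0,(a-d)I)$, independently of each other and of $\mathbf x$. A word $\hat{\mathbf x}$ can be selected so that:*

1. *up to total variation $o(1)$, $\hat{\mathbf x}=(1-d/a)\mathbf x+\mathbf g$, where $\mathbf g\sim\mathcal N(0,d(1-d/a)I)$ is independent of $\mathbf x$;*
2. *for large $n$, given $\mathbf x$ and the selected index and word, every other word has at most twice its original density.*

*Proof.* Let $\ell$ be the likelihood ratio of the conditional law in item 1 to the law of a word. Under that conditional law, $\frac1n\ln\ell\to r_0=\frac12\ln(a/d)$ in probability. Fix $r_0<r'<r$. Scan the words, accept each with probability $\min\{1,e^{-nr'}\ell\}$, and select the first one accepted (or the first word, if none is accepted).

Outside a set of $\mathbf x$ of vanishing probability, a trial succeeds with probability $(1-o(1))e^{-nr'}$, and the law of an accepted word is within $o(1)$ of the required law. Since $r>r'$, some trial succeeds with probability tending to one. Finally, a rejected word is conditioned only on an event of probability at least $1/2$. ∎

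We call this *describing $\mathbf x$ with distortion $d$*. By item 1, $\hat{\mathbf x}$ and $\mathbf x-\hat{\mathbf x}$ are orthogonal, with powers $a-d$ and $d$. Both are also orthogonal to any previously generated vector of finite power that is orthogonal to $\mathbf x$.

By Rogers' theorem [21], there are lattices $\Lambda\subset\mathbb R^n$ whose Voronoi cell $\mathcal V$ lies in the ball of radius $\sqrt{nP_\Lambda}$ and fills a fraction $e^{-o(n)}$ of it. A uniform vector on $\mathcal V$ has power $P_\Lambda$ and is orthogonal to any independent vector of finite power, because the exceptional sets fill an exponentially small fraction of the ball.

We first assume (A1) and (A2). Since all inequalities in the theorem are strict, we may design the code for slightly smaller $P_1,P_2$, keeping $\alpha$ fixed. Choose

$$r_1>\tfrac12\ln\frac{P_\Lambda}{\epsilon_1+e_1},\qquad r_1'>\tfrac12\ln\frac{\epsilon_1+e_1}{e_1},$$

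$$r_2>\tfrac12\ln\frac{P_\Lambda}{\alpha^2\epsilon_2+e_2},\qquad r_2'>\tfrac12\ln\frac{\alpha^2\epsilon_2+e_2}{e_2}.$$

By (A1) and (A2), this can be done with

$$r_i+r_i'<\tfrac12\ln(1+\epsilon_i/\sigma_i^2),\qquad i=1,2.\tag{2}$$

**Codebook generation:** We use blocks $k=-1,0,\dots,B$ of length $n$, with messages in blocks $1,\dots,B$. Independently for each block and each $i$, generate:

1. a dither $\mathbf u_i$ and $e^{nR_i}$ message words $\mathbf v_i(w_i)$, all uniform on $\mathcal V$;
2. a description codebook of rate $r_i$, as in Lemma 1;
3. a signalling codebook of $e^{nr_i}$ bins, each containing $e^{nr_i'}$ words drawn from $\mathcal N(0,\epsilon_iI)$.

**Encoding:** For message block $k$, encoder 2 forms

$$\mathbf a=[\mathbf v_2(w_2)+\mathbf u_2-\alpha\mathbf s_2]\bmod\Lambda$$

and describes it with distortion $\alpha^2\epsilon_2+e_2$. Call the description $\hat{\mathbf a}$ and its index $l_2^k$. Once encoder 1 knows $l_2^k$, it forms

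$$\mathbf x^*=[\hat{\mathbf a}+\mathbf v_1(w_1)+\mathbf u_1-\alpha(\mathbf s_0+\mathbf s_1)]\bmod\Lambda$$

and describes it with distortion $\epsilon_1+e_1$. Call this description $\mathbf x_c$ and its index $l_1^k$.

Each signalling word refines the present description and carries the index of a future one. Encoder 1 applies Lemma 1 to $\mathbf x^*-\mathbf x_c$, using the words of bin $l_1^{k+1}$. Encoder 2 applies it to $\mathbf a-\hat{\mathbf a}$, using the words of bin $l_2^{k+2}$ multiplied by $\alpha$. They obtain words $\mathbf d_1,\mathbf d_2$ with

$$\mathbf x^*=\mathbf x_c+\mathbf d_1+\mathbf e_1,\qquad \mathbf a=\hat{\mathbf a}+\alpha\mathbf d_2+\mathbf e_2,\tag{3}$$

where $\mathbf e_i$ has power $e_i$. In block $k$ they transmit

$$\mathbf x_i=\sqrt{(P_i-\epsilon_i)/P_c}\;\mathbf x_c+\mathbf d_i .$$

In blocks $-1$ and $0$, we set $\mathbf x_c=0$ and let $\mathbf d_i$ be the first word of the prescribed bin. Indices that refer to blocks outside $1,\dots,B$ equal 1. An encoder whose block energy would exceed $nP_i$ sends zero, and this counts as an error.

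**Decoding:** After each block, each encoder subtracts the known multiple of $\mathbf x_c$ from what it overheard. This leaves $\mathbf d_i+\sigma_i\mathbf z_i$, from which it decodes the other encoder's signalling word and hence its bin. Thus encoder 1 knows $l_2^k$ after block $k-2$, and encoder 2 knows $l_1^k$ after block $k-1$. The scheme is therefore strictly causal.

Since $\mathbf x_1+\mathbf x_2=\mathbf x_c+\mathbf d_1+\mathbf d_2$, (3) gives

$$\alpha\mathbf y-\mathbf u_1-\mathbf u_2\equiv\mathbf v_1(w_1)+\mathbf v_2(w_2)+\mathbf z_e\pmod\Lambda,$$

$$\mathbf z_e=\alpha\mathbf z-(1-\alpha)(\mathbf x_c+\mathbf d_1)-\mathbf e_1-\mathbf e_2 .$$

For a small $\eta>0$, the receiver looks for the unique message pair whose codeword sum is within $\sqrt{n(N_e+\eta)}$ of the left side modulo $\Lambda$.

**Error probability analysis:** Consider the system in which all indices are delivered correctly and no input is replaced by zero. It agrees with the actual system until the first error. In it, the bins used in block $k$ depend only on the data and codebooks of later blocks.

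Because of the dither $\mathbf u_1$, the vector $\mathbf x^*$ is uniform on $\mathcal V$ and independent of $(\mathbf d_2,\mathbf e_2,\mathbf s_1)$. By Lemma 1, the vectors $\mathbf x_c,\mathbf d_1,\mathbf e_1$ are mutually orthogonal, have powers $P_c,\epsilon_1,e_1$, and are orthogonal to $\mathbf d_2$ and $\mathbf e_2$. Hence $\mathbf x_i$ has its design power and $\mathbf z_e$ has power $N_e$. So the energy test is passed, and the true pair is accepted, with probability tending to one.

For a wrong message pair, the codeword sum is uniform modulo $\Lambda$ and independent of $(\mathbf y,\mathbf u_1,\mathbf u_2)$. The probability that some wrong pair is accepted is therefore at most

$$e^{n(R_1+R_2)+o(n)}\big((N_e+\eta)/P_\Lambda\big)^{n/2},$$

which vanishes for small $\eta$.

On cribbing link $i$, take $\theta$ strictly between the two sides of (2). Decode to the unique word whose information density with the observation, computed for a $\mathcal N(0,\epsilon_iI)$ input, exceeds $n\theta$. The true word has power $\epsilon_i$, so it passes with probability tending to one. By item 2 of Lemma 1 and Markov's inequality, any other word passes with probability at most $2e^{-n\theta}$. The union bound therefore vanishes.

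**Case (B1):** Both encoders now know the coset $\hat{\mathbf a}+\mathbf v_1(1)+\mathbf u_1-\alpha\mathbf s_0+\Lambda$. It contains $\boldsymbol\xi=\mathbf x^*+\alpha\mathbf s_1$, which has power $P_\Lambda+q$. The coset is uniformly distributed, so its expected number of points in a ball is the volume of the ball divided by that of $\mathcal V$. By Markov's inequality, $\boldsymbol\xi$ can be indexed with vanishing error at any rate above $\frac12\ln(1+q/P_\Lambda)$.

Put $\mathbf x_0=P_\Lambda\boldsymbol\xi/(P_\Lambda+q)$. Then $\mathbf x^*-\mathbf x_0$ is orthogonal to $\mathbf x_0$ and has power $P_\Lambda q/(P_\Lambda+q)$. Encoder 1 describes it with distortion $\epsilon_1+e_1$ and lets $\mathbf x_c$ be $\mathbf x_0$ plus this description. The two indices together need only

$$r_1>\tfrac12\ln\frac q{\epsilon_1+e_1},$$

so (B1) permits (2). The powers and orthogonality relations used above are unchanged.

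**Case (B2):** Take $l_2^k=w_2^k$, with one word in each bin. Encoder 1 then knows $\mathbf a$, and we set $\hat{\mathbf a}=\mathbf a$. Equation (3) holds with $\mathbf e_2=-\alpha\mathbf d_2$. The analysis never used orthogonality of $\mathbf d_2$ and $\mathbf e_2$, so it applies as before.

In all cases the energy constraint holds for every realization. We may therefore fix the codebooks, dithers and selection coins to obtain a deterministic code. Letting $n\to\infty$ and then $B\to\infty$ completes the proof. ∎

### Proof of Theorem 2

In this proof, signals are $n$-vectors with finite second moments, and $\|A\|^2=\frac1nE|A|^2$. The letter $G$, with or without marks, denotes a fresh standard Gaussian vector. Put

$$\mathsf N(A|K)=\frac{e^{2h(A|K)/n}}{2\pi e},$$

$$J_t(A|K)=\tfrac1nI(A;A+\sqrt tG\,|\,K)=\tfrac12\ln\frac{\mathsf N(A+\sqrt tG|K)}t .$$

We use two published inequalities.

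- The conditional entropy power inequality (EPI) [22]: if $A$ and $A'$ are independent given $K$, then $\mathsf N(A+A'|K)\ge\mathsf N(A|K)+\mathsf N(A'|K)$.
- Talagrand's inequality [18]: any law $\mu$ on $\mathbb R^n$ can be coupled with $\gamma=\mathcal N(0,sI)$ so that the expected squared distance is at most $2sD(\mu\|\gamma)$.

We need three lemmas, all uniform in $n$.

**Lemma 2.** *The vectors $A,A'$ and the variable $K$ may be arbitrarily dependent.*

*(i) $J_t(A|K)$ does not increase when $t$ increases or $K$ is enlarged. Moreover, $J_t\le\lceil t'/t\rceil J_{t'}$, and $J_t(A|K)\le\frac12\ln(1+\|A-f(K)\|^2/t)$ for every $f$.*

*(ii) $\mathsf N(A+A'+\sqrt tG|K)\ge\mathsf N(A|K)/(1+\|A'\|^2/t)$.*

*(iii) If $x=\|A'\|/\sqrt t<1$, then $|J_t(A+A'|K)-J_t(A|K)|\le\frac12\ln\frac{1+x}{1-x}$.*

*Proof.* In (i), $m$ independent observations with noise $t'$ are equivalent to one with noise $t'/m$, and they carry at most $m$ times the information of one. The other statements in (i) are standard.

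For (ii), let $H=A+A'+\sqrt tG$ and write

$$h(H|K)=h(A|K)+h(H|A,K)-h(A|H,K).$$

Now use $h(H|A,K)\ge h(\sqrt tG)$ and $h(A|H,K)\le h(A'+\sqrt tG)\le\frac n2\ln2\pi e(\|A'\|^2+t)$.

For (iii), apply (ii) to $A+\sqrt{(1-x)t}\,G'$ with noise variance $xt$. Together with (i), this gives $e^{2J_t(A+A'|K)}\ge\frac{1-x}{1+x}e^{2J_t(A|K)}$. Then exchange $A$ and $A+A'$. ∎

The next two lemmas concern a single dirty-paper channel. Let $M$ be independent of $S$, let $\|X\|^2\le P$, and let $Z\sim\mathcal N(0,NI)$ be independent of $(M,S,X)$. Put

$$\Delta=C_0-\tfrac1nI(M;X+S+Z),\qquad V=S+X/\alpha .$$

For $0<\lambda<\alpha$, define

$$Y_\lambda=(1-\lambda)S+\lambda V+\sqrt bG,\qquad b=Q^*\lambda(1-\lambda),\qquad \nu=Q^*\frac{(1-\lambda)(1-\alpha)}{\alpha-\lambda}.$$

The first of the two lemmas charges the code for unused power and for uncertainty about $V$.

**Lemma 3.**

$$\Delta\ge\frac{P-\|X\|^2}{2(P+N)}+J_\nu(V|Y_\lambda,M),\tag{4}$$

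$$\tfrac1nI(M;Y_\lambda)\ge-\tfrac12\ln(1-\lambda)-\Delta.\tag{5}$$

*Proof.* Consider

$$\frac{1-\alpha}{1-\lambda}\,Y_\lambda+\frac{\alpha-\lambda}{1-\lambda}\,(V+\sqrt\nu G').$$

This equals $S+X$ plus independent Gaussian noise of variance $Q^*\alpha(1-\alpha)=N$. By data processing and the chain rule,

$$C_0-\Delta\le\tfrac1nI(M;Y_\lambda)+J_\nu(V|Y_\lambda)-J_\nu(V|Y_\lambda,M).\tag{6}$$

Write $\|X\|^2=(1-\delta)P$. Since $M$ is independent of $S$,

$$\tfrac1nI(M;Y_\lambda)\le\tfrac1nI(M;Y_\lambda|S)\le J_b(\lambda X/\alpha\,|\,S)\le\tfrac12\ln\frac{1-\lambda\delta}{1-\lambda}.$$

Also $\|V-Y_\lambda\|^2=Q^*(1-\lambda)(1-(1-\lambda)\delta)$, so

$$J_\nu(V|Y_\lambda)\le\tfrac12\ln\frac{(1-\lambda)(1-(\alpha-\lambda)\delta)}{1-\alpha}.$$

Recall that $C_0=-\frac12\ln(1-\alpha)$. Substituting both bounds in (6) and using $\ln(1-x)\le-x$ gives (4). Substituting only the second gives (5). ∎

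The next lemma produces the threshold $Q^*$. For a nearly optimal code, it limits what a noisy look at the state can tell an observer who knows the message and almost knows the input.

**Lemma 4.** *Consider a sequence of such systems, of arbitrary dimensions, with $S\sim\mathcal N(0,QI)$ for a fixed $Q>0$ and with $\Delta\to0$. Suppose that $\|X-f(T)\|\to0$ for some variables $T$ and functions $f$. Then for each fixed $t>0$,*

$$\limsup J_t(S|T,M)\le\tfrac12\ln\frac Q{\min\{Q,Q^*\}} .$$

*Proof.* We have

$$C_0-\Delta\le J_N(X|S)\le\tfrac12\ln\big(1+\min_c\|X-cS\|^2/N\big).$$

Hence $\|X/\alpha\|^2\to Q^*$ and $\frac1nE\langle X,S\rangle\to0$. Choose $\tau\to0$ with $\Delta/\tau\to0$, and put

$$V'=V+\sqrt\tau G',\qquad \kappa=J_\tau(V|M),\qquad \beta=\frac Q{Q+Q^*},\qquad s=\frac{QQ^*}{Q+Q^*}.$$

Since $I(S;V'|M)\le n\kappa$,

$$\mathsf N(S|V',M)\ge Qe^{-2\kappa}.\tag{7}$$

*Step 1: a bound on $\kappa$.* Take $\lambda=\alpha/2$. By (4) and Lemma 2(i), $J_\tau(V|Y_\lambda,M)\le\lceil\nu/\tau\rceil\Delta\to0$. Therefore

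$$\tfrac1nI(V';Y_\lambda|M)=\kappa-J_\tau(V|Y_\lambda,M)=\kappa-o(1).$$

By Lemma 2(iii), replacing $V$ by $V'$ in $Y_\lambda$ changes $\mathsf N(Y_\lambda|V',M)$ by a factor $1+o(1)$. The EPI and (7) then give

$$\mathsf N(Y_\lambda|M)=e^{2\kappa-o(1)}\,\mathsf N(Y_\lambda|V',M)\ge(1-o(1))\big[(1-\lambda)^2Q+be^{2\kappa}\big].$$

On the other hand, $\|Y_\lambda\|^2\to Q+\lambda Q^*$, so (5) gives

$$\mathsf N(Y_\lambda|M)\le(1-\lambda)(Q+\lambda Q^*)+o(1).$$

Comparing the two bounds, we obtain

$$e^{2\kappa}\le1+Q/Q^*+o(1)=Q/s+o(1).\tag{8}$$

*Step 2: the entropy of the input.* Let $\Xi=S-\beta V'$. Then $\|\Xi\|^2\to(1-\beta)^2Q+\beta^2Q^*=s$, while (7) and (8) give $\mathsf N(\Xi|V',M)\ge s-o(1)$. Thus the average divergence of the law of $\Xi$ given $(V',M)$ from $\mathcal N(0,sI)$ is $o(n)$.

Apply Talagrand's inequality conditionally on $(V',M)$. On an extended probability space we get $\tilde\Xi\sim\mathcal N(0,sI)$, independent of $(V',M)$, with $\|\Xi-\tilde\Xi\|\to0$. Consequently,

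$$\|S-\beta V'-\tilde\Xi\|\to0,\qquad \|X/\alpha-(1-\beta)V'+\tilde\Xi\|\to0.\tag{9}$$

Fix $u>0$, and put

$$X'=X/\alpha+\sqrt uG'',\qquad F(c)=\mathsf N(cV'+\sqrt{s+u}\,G\,|\,M).$$

By (9) and Lemma 2(iii), $F(\beta)\to Q+u$ and $\mathsf N(X'|M)=(1+o(1))F(1-\beta)$.

If $Q\le Q^*$, then $1-\beta\ge\beta$, and $F(1-\beta)\ge F(\beta)$ by Lemma 2(i). If $Q>Q^*$, then $1-\beta=\vartheta\beta$ with $\vartheta=Q^*/Q<1$, and the EPI gives

$$F(1-\beta)\ge\vartheta^2F(\beta)+(1-\vartheta^2)(s+u)\to Q^*+u.$$

In both cases, $\mathsf N(X'|M)\ge\min\{Q,Q^*\}+u-o(1)$. By (9), we also have $\mathsf N(X'|V',M)\le s+u+o(1)$. With (8), these bounds yield

$$J_\tau(V|X',M)=\kappa-\tfrac1nI(X';V'|M)\le\tfrac12\ln\frac{Q(s+u)}{s(\min\{Q,Q^*\}+u)}+o(1).\tag{10}$$

*Step 3: conditioning on $T$.* Since $\|X-f(T)\|\to0$ and eventually $\tau<t$, Lemma 2 and the chain rule give

$$\begin{aligned}J_t(S|T,M)&=J_t(V|T,M)+o(1)\\&\le J_\tau(V|T,M)+o(1)\\&\le J_\tau(V|X',T,M)+J_u(X/\alpha\,|\,T,M)+o(1)\\&\le J_\tau(V|X',M)+o(1).\end{aligned}$$

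Apply (10), take the limit superior, and let $u\to0$. ∎

We now return to the MAC. It suffices to consider sequences $\sigma\to0$ along which $L\to0$. By Fano's inequality, for each member of the sequence there is a code with $\frac1nI(W_1,W_2;Y)\ge C_{\rm sum}-\sigma^2$. Set

$$M=(W_1,W_2,S_0),\quad S=S_1+S_2,\quad X=X_1+X_2,\quad T=(T_1^n,T_2^n).$$

Since $I(W_1,W_2;Y)\le I(M;Y-S_0)$, we have $\Delta\le L+\sigma^2\to0$.

**Cost of signalling:** Given $M$, the joint density of $(S_1,S_2,T^j)$ is a product of a function of $(s_1,t^j)$ and a function of $(s_2,t^j)$. Hence $S_1$ and $S_2$ are independent given $(T^j,M)$, for every $j$. This is trivial if one of the states is zero. In particular, $X_{1,j}$ and $X_{2,j}$ are independent given $(T^{j-1},M)$. Define

$$\epsilon_i=\tfrac1n\sum_jE\,\mathrm{Var}(X_{i,j}|T^{j-1},M).$$

Averaging the identity

$$(x_1+x_2)^2=\sqrt P\Big(\frac{x_1^2}{\sqrt{P_1}}+\frac{x_2^2}{\sqrt{P_2}}\Big)-(\sqrt{g_1}\,x_1-\sqrt{g_2}\,x_2)^2$$

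and using this conditional independence gives

$$P-\|X\|^2\ge g_1\epsilon_1+g_2\epsilon_2.\tag{11}$$

Given $(T^{j-1},M,S_{3-i})$, the input $X_{3-i,j}$ is known. By the chain rule and Jensen's inequality,

$$\begin{aligned}I(S_i;T|M)&\le I(S_i;T|M,S_{3-i})\\&\le\sum_j\big[h(T_{i,j}|T^{j-1},M)-h(\sigma_iZ_{i,j})\big]\le\tfrac n2\ln(1+\epsilon_i/\sigma_i^2).\end{aligned}\tag{12}$$

**Cost of the remaining uncertainty:** Fix $\lambda\in(0,\alpha)$, and put

$$V_i=S_i+X_i/\alpha,\qquad H_i=S_i+\lambda X_i/\alpha+\sqrt{b/2}\,G_i,\qquad K=(H_1,H_2,T,M).$$

We may take $Y_\lambda=H_1+H_2$. The triples $(S_1,X_1,H_1)$ and $(S_2,X_2,H_2)$ are independent given $(T,M)$. Hence $V_1$ and $V_2$ are independent given $K$.

Let $m_i=\min\{Q_i,Q^*\}$, and suppose $Q_i>0$. We apply Lemma 4 to the state $S_i$, with $(M,S_{3-i})$ in place of $M$ and with $f(T)=T_1+T_2$. Its hypothesis holds because

$$I(M,S_{3-i};X+S_i+Z)\ge I(M;X+S+Z\,|\,S_{3-i})\ge n(C_0-\Delta).$$

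Using $\|X_i-T_i\|=\sigma_i\to0$, Lemma 2(iii) and conditional independence, we get

$$\begin{aligned}\tfrac1nI(S_i;H_i|T,M)&\le J_{b/2}(S_i+\lambda X_i/\alpha\,|\,T,M)\\&=J_{b/2}(S_i|T,M,S_{3-i})+o(1)\le\tfrac12\ln\frac{Q_i}{m_i}+o(1).\end{aligned}$$

Now $h(S_i|K)=h(S_i)-I(S_i;T|M)-I(S_i;H_i|T,M)$. With (12), this gives

$$\mathsf N(S_i|K)\ge(1-o(1))\frac{m_i\sigma_i^2}{\sigma_i^2+\epsilon_i}.$$

Let $t=\sigma^{3/2}$. Since $V_i=S_i+T_i/\alpha-\sigma_iZ_i/\alpha$ and $\sigma_i^2/t\to0$, Lemma 2(ii) yields

$$\mathsf N(V_i+\sqrt tG|K)\ge(1-o(1))\frac{m_i\sigma_i^2}{\sigma_i^2+\epsilon_i}.\tag{13}$$

This also holds trivially when $Q_i=0$.

**Combining the two costs:** Write $J=J_\nu(V|Y_\lambda,M)$. Enlarge the conditioning to $K$, and split the noise into independent parts of variances $t$, $t$ and $\nu-2t$. The EPI gives

$$\nu e^{2J}\ge\nu-2t+\sum_i\mathsf N(V_i+\sqrt tG|K).$$

Since $J\le\Delta\to0$, we have $e^{2J}-1=(2+o(1))J$. Combining (4), (11) and (13),

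$$\begin{aligned}L&\ge\sum_i\Big[\frac{g_i(\sigma_i^2+\epsilon_i)}{2(P+N)}+\frac{(1-o(1))\,m_i\sigma_i^2}{2\nu(\sigma_i^2+\epsilon_i)}\Big]-O(\sigma^{3/2})\\&\ge\sum_i\sigma_i\sqrt{\frac{g_im_i}{\nu(P+N)}}-o(\sigma),\end{aligned}$$

where the last step is the arithmetic-geometric mean inequality. This holds for every fixed $\lambda$. As $\lambda\to0$, $\nu(P+N)\to Q^*N/\alpha$, which proves (1). ∎

## IV. Capacity Results

We now combine the two bounds. Let $c_i$ be as in (1), and put $\bar c_2=\sqrt{(1+g_2)/N}$.

**Theorem 3.**

*(a) If $\sigma_1=\sigma_2=0$, the capacity region is $\{R_1,R_2\ge0:R_1+R_2\le C_0\}$ for all $Q_0,Q_1,Q_2$.*

*(b) If $Q_1>0$, then as $\sigma\to0$ with $\sigma_1,\sigma_2>0$,*

$$c_1\sigma_1+c_2\sigma_2-o(\sigma)\le L\le c_1\sigma_1+\bar c_2\sigma_2+o(\sigma).$$

*(c) If $Q_1>0$, $Q_2=0$ and $\sigma_1=\sigma_2=\sigma\to0$, then*

$$C_{\rm sum}=C_0-\sigma\Big(\frac{P_2}{P_1}\Big)^{1/4}\sqrt{\frac{\min\{P,\alpha^2Q_1\}}{N(P+N)}}+o(\sigma).$$

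*The same statements hold with the users exchanged. In particular, $L=\Theta(\sigma)$ whenever $\sigma_1=\sigma_2=\sigma$ and $Q_1+Q_2>0$.*

*Proof.* For small $\epsilon_i,e_i$, we have $P_c=P-(1+g_1)\epsilon_1-(1+g_2)\epsilon_2$ up to second-order terms. Using $(1-\alpha)^2P+\alpha^2N=\alpha N$, we obtain

$$C_0-\tfrac12\ln\frac{P_\Lambda}{N_e}=\frac{g_1\epsilon_1+(1+g_2)\epsilon_2}{2(P+N)}+\frac{e_1}{2N}+\frac{e_2}{2\alpha N}+O\Big(\sum_i(\epsilon_i^2+e_i^2)\Big).\tag{14}$$

For (a), fix $\epsilon_i,e_i$ so that (14) is as small as desired. Conditions (A1) and (A2) hold for sufficiently small cribbing noise. Encoders that crib noiselessly can add such noise themselves, and its realization can be fixed along with the codebooks. The converse was given in Section II.

For (b), fix $\eta>0$ and take

$$\epsilon_1=\frac{c_1\sigma_1(P+N)}{g_1},\qquad e_1=(1+\eta)c_1\sigma_1N,$$

$$\epsilon_2=\frac{\bar c_2\sigma_2(P+N)}{1+g_2},\qquad e_2=(1+\eta)\bar c_2\sigma_2\alpha N.$$

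Then $P_\Lambda\to P$, and

$$e_1\epsilon_1/\sigma_1^2=(1+\eta)\min\{P,\alpha^2Q_1\},\qquad e_2\epsilon_2/\sigma_2^2=(1+\eta)P.$$

For small $\sigma$, condition (A2) holds. Condition (A1) holds if $Q_1\ge Q^*$, and otherwise (B1) holds with $R_1=0$. By (14),

$$L\le(1+\eta/2)(c_1\sigma_1+\bar c_2\sigma_2)+O(\sigma^2).$$

Since $\eta$ is arbitrary, the upper bound follows.

For (c), keep $\epsilon_1,e_1$ and use (B2) with $\epsilon_2=\sigma^2P/N$, which allows every $R_2<C_0$. The terms of (14) that belong to user 2 are then $O(\sigma^2)$. The lower bounds in (b) and (c) are Theorem 2. ∎

As an illustration, take $P_1=P_2=3$ and $N=1$, as in the numerical example of [1], and let $\sigma_1=\sigma_2=\sigma$. Then $C_0$ is about 1.85 bits and $Q^*=169/12$. For any $Q_0$, Theorem 3 gives the following rounded values.

| Private states | $L/\sigma$ as $\sigma\to0$ (nats) |
|---|---|
| $Q_1=1,\ Q_2=0$ | $0.256$ |
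| $Q_1\ge Q^*,\ Q_2=0$ | $0.961$ |
| $Q_1=Q_2=1$ | between $0.512$ and $1.671$ |
| $Q_1,Q_2\ge Q^*$ | between $1.921$ and $2.375$ |

**Remark 2.** In [1, Theorem 3], the power of the cleaned state is at least $(\sqrt{Q_i}-\sqrt{P_i})^2$ when $Q_i\ge P_i$. Every signal-to-noise ratio in that theorem has such a power in its denominator. The sum rate of [1] therefore tends to zero as $Q_1,Q_2\to\infty$, while the sum capacity of the same channel remains $C_0$.

**Remark 3.** If $Q_1=Q_2=0$, a signalling power of $\sigma_2^2P/N$ suffices to share the message of user 2, and [10, Proposition 1] gives $L=O(\sigma^2)$. Thus, for $\sigma_1=\sigma_2$, an arbitrarily weak private state changes the order of the loss.

**Remark 4.** The bounds in Theorem 3(b) also agree when both private states are present and $\sigma_2=o(\sigma_1)$. If $P_1=P_2$, $\sigma_1=\sigma_2$ and $Q_1,Q_2\ge Q^*$, the ratio of their coefficients is $(1+\sqrt{2/\alpha})/2$. This is at most $3/2$ for $P\ge N$.

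## V. Conclusion

For the Gaussian MAC of [1], noiseless cribbing removes the effect of all three states. With cribbing noise of variance $\sigma^2\to0$ on both links, every code loses at least a constant multiple of $\sigma$ as soon as a private state is present, and a lattice scheme attains this order. For one private state the coefficient was found exactly, and it stops growing at the state power $(P+N)^2/P$. For two private states and comparable noise on the two links, the exact coefficient remains open.
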